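\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\bS}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\NF}{\mathrm{NF}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{informal}{Informal Theorem}

\begin{document}

\title{Simple Auctions for Imprecise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who is unsure of the value distribution wants the dominant-strategy mechanism with the best worst-case revenue. We compare simple auctions with this optimum, without assuming that the uncertainty is small.

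For one item and i.i.d.\ buyers whose distribution is within earth mover's distance $\epsilon>0$ of an estimate with finite mean, the second price auction with an explicit random reserve, common to all buyers, is a $2$-approximation. The factor is tight as the number of buyers grows, even for regular estimates. This refutes a conjecture of Li, Lu and Ye. A fixed reserve gives no constant factor.

For many items and additive buyers with independent values from a finite set, we allow an \emph{arbitrary} set of candidate distributions. Randomizing between separate sales and second price auctions with entry fees is a $26$-approximation, where a buyer's prices and fee may depend on the other buyers' bids. This holds if the buyers share one unknown distribution, or if each buyer's distribution ranges freely over his own set of candidates.
\end{abstract}

\section{Introduction}
When the seller knows the distribution of the buyers' values, simple auctions do well. For one item and i.i.d.\ regular buyers, a second price auction with a reserve is optimal \citep{myerson}. For many items and additive buyers with independent values, either selling separately or charging entry fees earns a constant fraction of the optimum \citep{bilw,yao}. When the seller only knows a set of candidate distributions, the natural benchmark is the best revenue that a mechanism can guarantee over the whole set. Much less is known about simple auctions under this benchmark, and the known results treat one kind of candidate set at a time.

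\citet{lly} take the set to be a ball in earth mover's distance. They find the optimal mechanism for one buyer, and approximate the best fixed reserve of the second price auction for several i.i.d.\ buyers. With several buyers the adversary's problem is not convex, so their duality argument no longer applies. They ask how much a fixed reserve loses against the optimal robust mechanism. They conjecture that a random reserve loses nothing if the estimate is regular. They also ask how simple mechanisms perform with several items. We settle the first two questions, and we answer the third for additive buyers with independent values. The last answer extends from the earth mover's distance to arbitrary sets of candidates.

\subsection{Our Problem and Results}
The seller commits to a mechanism that is truthful in dominant strategies. An adversary then picks a distribution from the candidate set. We call the best worst-case revenue the \emph{robust optimum}. Section~\ref{sec:single} treats one item.

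\begin{informal}
Suppose the buyers are i.i.d., with a distribution within earth mover's distance $\epsilon>0$ of an estimate with finite mean. A second price auction with a common random reserve guarantees half of the robust optimum. No larger fraction holds for all numbers of buyers, even for regular estimates. With a fixed reserve no positive fraction holds.
\end{informal}

The formal statements are Theorems~\ref{thm:two}, \ref{thm:tight} and~\ref{thm:fixed}. The reserve distribution is explicit. The conjecture fails because a very small transport of mass can make a regular estimate as bad for the second price auction as any irregular distribution.

Section~\ref{sec:multi} treats many items.

\begin{informal}
Suppose the buyers are additive, and their values are independent and come from a finite set. Suppose also that the buyers share one distribution from an arbitrary candidate set, or that each buyer's distribution is chosen freely from his own arbitrary candidate set. Then some lottery over separate sales and entry fee auctions guarantees $1/26$ of the robust optimum. The prices and the fee of each buyer may depend on the bids of the others.
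\end{informal}

This is Theorem~\ref{thm:any}. It needs no metric, convexity or regularity. For a single buyer, it says that a lottery over item prices and grand bundle prices is always nearly optimal. For earth mover's balls around a bounded product distribution and at least two i.i.d.\ buyers, Theorem~\ref{thm:emd} obtains a constant factor with reserves that do not depend on the bids and with fees that use no prior information. Both theorems prove that a good lottery exists; they do not give an efficient algorithm for finding it.

Theorem~\ref{thm:any} does not follow by applying the known-prior results to each candidate. Suppose one buyer has value $2^l$ with probability $2^{-l}$ and $0$ otherwise, for an unknown $l\in\{1,\dots,L\}$. Every candidate has optimal revenue $1$, but the robust optimum is at most $2/L$. So an upper bound must use a randomized adversary. A mixture of product distributions is correlated, however, and for correlated items simple mechanisms can lose an unbounded factor \citep{hn19}. We start from an adversary that is hard for the simple mechanisms, and from it we build one that is hard for all mechanisms.

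\subsection{Previous Work on Robust Mechanism Design}
The closest earlier results fall into three groups.
\begin{itemize}
\item \textbf{One item and i.i.d.\ buyers.} \citet{suzdaltsev} studies fixed reserves under moment constraints. For a known mean and range, \citet{btc} show that a random reserve is optimal with two buyers. With more buyers they find the best random reserve, and observe that other mechanisms do better on its worst-case distribution. \citet{bctyz} prove optimality of a random reserve when the expected highest value is known. \citet{abb} study regret when only the support is known. These papers do not give an approximation ratio against the robust optimum over an earth mover's ball.

\item \textbf{Many items and small errors.} \citet{cd} and \citet{bcd} design mechanisms for all distributions near an estimate. Their guarantees lose an additive term that grows with the error. For one buyer, \citet{hn25} prove a sharp continuity bound for revenue in earth mover's distance. Such bounds become vacuous when the error is large compared with the revenue. Our bounds are purely multiplicative.

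\item \textbf{Many items and special candidate sets.} \citet{carroll} shows that separate sales are optimal for one buyer with known marginals. \citet{chezhong} and \citet{gpt} treat moment constraints.
\end{itemize}

We borrow several ideas. For a known i.i.d.\ prior, the factor $2$ for a common reserve is known \citep{chms} and rests on the prophet inequality \citep{sc}. Our threshold $T$ is a robust form of the prophet threshold, and the adversary in Theorem~\ref{thm:tight} uses the familiar irregular example for that factor. Our separate sales are the lookahead auctions of \citet{ronen}. Entry fees on top of second prices are due to \citet{yao}, and setting the fee from another buyer's bid is due to \citet{gk}. The split into favorite and non-favorite items follows \citet{cdw}, and Lemma~\ref{lem:fav} adapts the scaling argument of \citet{hn25}. To our knowledge, the reserve construction of Section~\ref{sec:single} and the adversaries of Sections~\ref{sec:nonid} and~\ref{sec:emd} are new.

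\section{Preliminaries}
There are $m$ buyers and $k$ items. Buyer $i$ has value $v_{ij}\ge0$ for item $j$, and his value for a set of items is the sum. A mechanism $\cM=(x,p)$ gives item $j$ to buyer $i$ with probability $x_{ij}(v)$, where $\sum_i x_{ij}(v)\le1$, and charges him $p_i(v)$. Unless we say otherwise, mechanisms are incentive compatible (IC) and individually rational (IR) for every profile of the other bids. We may assume that payments are nonnegative. Indeed, if the cheapest entry in a buyer's menu has a negative price, then raising all prices equally until it is free preserves IC and IR.

Let $\Rev(\cM,P)$ be the expected revenue when $v\sim P$. For a nonempty set $\cP$ of distributions, the \emph{guarantee} of $\cM$ is $\inf_{P\in\cP}\Rev(\cM,P)$, and the robust optimum is
\[
\Rob(\cP)=\sup_{\cM}\ \inf_{P\in\cP}\Rev(\cM,P).
\]
The adversary does not see the seller's random choices. When the buyers are i.i.d.\ from $G$, we write $G$ in place of $G^m$. We write $\OPT(G)$ for the optimal revenue when $G$ is known, allowing Bayesian IC and interim IR mechanisms. Thus $\Rob(\cP)\le\OPT(G)$ for every $G\in\cP$. We use the fact that for one buyer and one item, with or without a production cost, a posted price maximizes expected profit \citep{myerson}.

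For a distribution $G$ on $[0,\infty)$, define
\[
z_G(t)=m\Pr_{v\sim G}(v>t),\qquad v_G(z)=\inf\{t\ge0: z_G(t)\le z\}\quad(0<z<m).
\]
So $z_G(t)$ is the expected number of buyers above $t$, and $v_G(z)$ is the value at quantile $z/m$. The region under this demand curve is
\[
K_G=\{(t,z): t\ge 0,\ 0<z<z_G(t)\}=\{(t,z):0<z<m,\ 0\le t<v_G(z)\}.
\]
The earth mover's distance is
\[
\EMD(F,G)=\int_0^\infty|F(t)-G(t)|\,dt=\frac1m\,\mathrm{area}(K_F\,\triangle\,K_G),
\]
and $\EMD(F,\epsilon)=\{G:\EMD(F,G)\le\epsilon\}$.

For $N\sim\mathrm{Bin}(m,z/m)$, let $a(z)=\Pr(N\ge1)$ and $b(z)=\Pr(N\ge2)$. Both functions are non-decreasing, with $a(z)\ge1-e^{-z}$ and $b(z)\le z^2/2$. As in \citet{lly}, a reserve is common to all buyers. The second price auction for one item with reserve $r$ earns
\begin{equation}\label{eq:spa}
\Rev(r,G)=r\Pr(\max_i v_i\ge r)+\int_r^\infty b(z_G(t))\,dt\ \ge\ r\,a(z_G(r))+\int_r^\infty b(z_G(t))\,dt .
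\end{equation}

\section{Single Item Case}\label{sec:single}
In this section $k=1$, and the buyers are i.i.d.\ from some $G\in\EMD(F,\epsilon)$. If $\epsilon$ is at least the mean of $F$, the ball contains the point mass at $0$ and the robust optimum is $0$. Otherwise a single equation determines the robust optimum up to a factor of two.

\begin{theorem}\label{thm:two}
Let $m\ge1$, let $F$ have finite mean, and let $0<\epsilon<\E_F[v]$. Let $T>0$ solve
\begin{equation}\label{eq:T}
\int_0^m\Big(v_F(z)-T-\frac Tz\Big)^+dz=m\epsilon .
\end{equation}
\begin{enumerate}
\item Some $G^*\in\EMD(F,\epsilon)$ has $\OPT(G^*)\le2T$.
\item There is a random reserve $r$ with $\E_r[\Rev(r,G)]\ge T$ for every $G\in\EMD(F,\epsilon)$. Its law has atoms only at $0$ and $T/2$, and otherwise has a density proportional to $1/(r-T)$ on $\{r>3T/2:(r-T)z_F(r)>T\}$.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:T} decreases continuously from $m\E_F[v]$ to $0$, so $T$ exists. The proof uses some estimates for binomial tails. Let $\beta(z)=1-e^{-z}(1+z)$. This function is increasing and $\beta(2)>1/2$.

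\begin{lemma}\label{lem:bin}
\begin{enumerate}
\item If $0\le y\le\min\{2,m\}$ and $s>0$, then $(1+s)a(y)+b(y)\ln^+(y/s)\ge y$.
\item If $0\le y\le\min\{2,m\}$, then $a(y)+b(y)\ge y/2$.
\item If $2\le z<m$, then $b(z)\ge\beta(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $N\sim\mathrm{Bin}(m,y/m)$, and write $a=a(y)$ and $b=b(y)$. If $b=0$, then $a=y$ and we are done. Otherwise let $\theta=\E[N\mid N\ge2]$. Then
\[
y=a+b+b(\theta-2),\qquad b\theta=y\big(1-(1-y/m)^{m-1}\big)\le ya .
\]
The function $s\mapsto sa+b\ln(y/s)$ is smallest at $s=b/a$. So the left side of the claim is at least $a+b+b\ln(ya/b)\ge a+b+b\ln\theta$. Since $\ln\theta\ge\theta-2$ on $[2,3]$, it remains to show that $\theta\le3$. This is clear for $m=2$. For $2\le l<m$,
\[
\frac{\Pr(N=l+1)}{\Pr(N=l)}=\frac{(m-l)\,y}{(l+1)(m-y)}\le\frac2{l+1}.
\]
Hence, after conditioning both on being at least $2$, the variable $N$ is dominated in likelihood ratio by a Poisson variable of mean $2$. This gives $\theta\le2(e^2-1)/(e^2-3)<3$.

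(2) We have $a(y)+b(y)=\E\min\{N,2\}\ge\E[N-N(N-1)/4]\ge y-y^2/4\ge y/2$.

(3) Here $m\ge3$. With $q=z/m$ we have $1-b(z)=(1-q)^{m-1}(1+z-q)$. Therefore
\[
\ln\frac{1-b(z)}{1-\beta(z)}\le-(m-1)\Big(q+\frac{q^2}2\Big)+z-\frac q{1+z}
=qz\Big(\frac1{1+z}-\frac{m-1}{2m}\Big)\le0. \qedhere
\]
\end{proof}

The idea of the theorem is as follows. The adversary may delete area $m\epsilon$ from $K_F$, and this is exactly the area beyond the curve $t=T+T/z$. So whatever is deleted on one side of the curve must be left in place on the other side. We account for the area value by value where $z\le2$, and quantile by quantile where $z>2$. Each of the two parts is given its own reserves.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Scale the values so that $T=1$. Put $v^*(z)=1+1/z$, with inverse $z^*(t)=1/(t-1)$.

For part (1), define $G^*$ by $v_{G^*}=\min\{v_F,v^*\}$. By \eqref{eq:T} it is at distance $\epsilon$ from $F$. Under $G^*$ we have $(r-1)\Pr(v\ge r)\le1/m$ for every $r$. The interim rule of buyer $i$ is a single-buyer mechanism, so $\E[p_i-x_i]\le1/m$ by the optimality of posted prices at cost $1$. Summing over $i$ and using $\sum_ix_i\le1$ gives $\OPT(G^*)\le2$.

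For part (2), let
\[
I=\{t>3/2: z_F(t)>z^*(t)\},\qquad J=\{2<z<m: v_F(z)>v^*(z)\}.
\]
Let $r(z)=1/2$ for $z\le3$ and $r(z)=0$ for $z>3$. We define two measures on reserves. The measure $\mu_1$ has density $z^*$ on $I$. The measure $\mu_2$ places mass $dz/\beta(z)$ on $r(z)$ for each $z\in J$. Both are finite, since $z^*<z_F$ on $I$ and $F$ has finite mean. Their sum is nonzero since $\epsilon>0$. We draw the reserve from the normalization of $\mu_1+\mu_2$. So we must show that every $G\in\EMD(F,\epsilon)$ satisfies
\begin{equation}\label{eq:goal}
\int(\Rev(r,G)-1)\,d(\mu_1+\mu_2)(r)\ge0 .
\end{equation}
Replacing $z_G$ by $\min\{z_G,z_F\}$ increases neither the distance to $F$ nor the revenue. We therefore assume $K_G\subseteq K_F$. Put $y(t)=\min\{z_G(t),2\}$.

\emph{The budget.} Splitting the area in \eqref{eq:T} at $z=2$ gives
\[
m\epsilon=\int_I(\min\{z_F,2\}-z^*)\,dt+\int_J(v_F-v^*)\,dz .
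\]
If $J\ne\emptyset$, then $K_F$ contains the rectangle $[1/2,1]\times(0,2]$. In that case let $\Gamma=\int_{1/2}^1(2-y(t))\,dt$, which is the area of the part of this rectangle outside $K_G$. If $J=\emptyset$, let $\Gamma=0$. The rectangle, the set $I\times(0,2]$ and the set $[0,\infty)\times J$ are disjoint, so
\[
m\epsilon\ge\mathrm{area}(K_F\setminus K_G)\ge\Gamma+\int_I(\min\{z_F,2\}-y)\,dt+\int_J(v_F-v_G)\,dz .
\]
Subtracting, we obtain
\begin{equation}\label{eq:budget}
\int_I(y-z^*)\,dt+\int_J(v_G-v^*)\,dz\ge\Gamma .
\end{equation}

\emph{The reserves of $\mu_1$.} Suppose that $t\in I$ and $y(t)>z^*(t)$. Every $s$ with $1+1/y(t)<s<t$ satisfies $s>3/2$ and $z^*(s)<y(t)\le z_F(s)$, so it lies in $I$. Integrating $z^*$ over these $s$ shows that
\[
\mu_1([0,t])\ge\ln^+\big(y(t)/z^*(t)\big)\qquad\text{for all }t\in I.
\]
We now use \eqref{eq:spa}, exchange the order of integration, and note that $tz^*(t)=1+z^*(t)$. With Lemma~\ref{lem:bin}(1) this gives
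\begin{equation}\label{eq:mu1}
\int(\Rev(r,G)-1)\,d\mu_1\ge\int_I\Big((1+z^*)\,a(y)+b(y)\ln^+\frac y{z^*}-z^*\Big)dt\ge\int_I(y-z^*)\,dt .
\end{equation}

\emph{The reserves of $\mu_2$.} Fix $z\in J$ and write $r=r(z)$. First,
\begin{equation}\label{eq:exp}
rze^{-z}+\beta(z)v^*(z)\ge1 ,
\end{equation}
because this is equivalent to $e^z\ge(1+z)^2-rz^2$. For $z>3$ the latter says $e^{z/2}\ge1+z$, which is true. For $2<z\le3$ it says $e^z\ge1+2z+z^2/2$, which follows from $z^3/6+z^4/24\ge z$. Second, we claim that
\begin{equation}\label{eq:horiz}
\Rev(r,G)\ge rze^{-z}+\beta(z)v_G(z)-\frac\Gamma2\,\one\{z\le3\}.
\end{equation}
If $v_G(z)>r$, then \eqref{eq:spa} and Lemma~\ref{lem:bin}(3) give
\[
\Rev(r,G)\ge r(1-e^{-z})+(v_G(z)-r)\beta(z)=rze^{-z}+\beta(z)v_G(z).
\]
If $v_G(z)\le r=0$, the claim is trivial. If $v_G(z)\le r=1/2$, then $rze^{-z}+\beta(z)v_G(z)\le1/2$, while \eqref{eq:spa} and Lemma~\ref{lem:bin}(2) give
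\[
\Rev(1/2,G)\ge\int_{1/2}^1\big(a(y(t))+b(y(t))\big)\,dt\ge\frac12\int_{1/2}^1y(t)\,dt=\frac12-\frac\Gamma2 .
\]
This proves \eqref{eq:horiz}. Combine it with \eqref{eq:exp}, divide by $\beta(z)>1/2$, and integrate over $J$. The result is
\begin{equation}\label{eq:mu2}
\int(\Rev(r,G)-1)\,d\mu_2\ge\int_J(v_G-v^*)\,dz-\Gamma .
\end{equation}
Inequalities \eqref{eq:budget}, \eqref{eq:mu1} and \eqref{eq:mu2} together give \eqref{eq:goal}.
\end{proof}

\subsection{Regular Estimates}
\citet{lly} conjecture that a random reserve is optimal when $F$ is regular. We show that regularity does not improve the factor $2$ at all, even when the error tends to zero relative to the revenue.

\begin{theorem}\label{thm:tight}
For each large $m$, let $\epsilon=2\ln m/m$. There is a regular distribution $F$, with bounded support and bounded density, such that over $\EMD(F,\epsilon)$ every second price auction with a random reserve guarantees at most $1+2/m$, while the robust optimum is at least $2-o(1)$ as $m\to\infty$.
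\end{theorem}
\begin{proof}
Let $\delta=e^{-m}$ and $v_F(z)=1+1/(z+\delta)$. The support is $[1+1/(m+\delta),\,1+1/\delta]$, and the density there is $1/(m(t-1)^2)$. The virtual value is $(zv_F(z))'=1+\delta/(z+\delta)^2$. It decreases in $z$, so $F$ is regular.

Let $v_G(z)=v_F(z)$ for $z<1/m$, and $v_G(z)=1$ otherwise. Then $\EMD(F,G)\le\frac1m\int_{1/m}^m dz/z=\epsilon$. For $t>1$ we have $m\Pr_G(v\ge t)\le\min\{1/m,1/(t-1)\}$. Hence $r\Pr(\max_iv_i\ge r)\le1+1/m$ for $r>1$. Also
\[
\int_1^\infty b(z_G(t))\,dt\le\frac12\int_0^\infty\min\{1/m,1/s\}^2\,ds=\frac1m .
\]
By \eqref{eq:spa}, a reserve $r\le1$ earns at most $1+1/m$ on $G$, and a reserve $r>1$ earns at most $1+2/m$.

Now consider the following mechanism. Let $L=m-\ln m$, and draw $s$ with density $1/(Ls)$ on $[m,e^m]$. Offer the price $1+s$ to buyers $1,\dots,m-1$ in turn. If all of them decline, offer the price $1-\sqrt\epsilon$ to buyer $m$.

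Take any $G\in\EMD(F,\epsilon)$. Since $F$ is supported above $1$, we have $\Pr_G(v<1-\sqrt\epsilon)\le\sqrt\epsilon$. So the last offer, when it is made, has expected revenue $B\in[(1-\sqrt\epsilon)^2,1]$. Let $y(s)=\min\{z_G(1+s),z_F(1+s)\}$, which is at most $1/m$. The probability that an earlier buyer accepts is at least $1-(1-y(s)/m)^{m-1}\ge(1-1/m)^2y(s)$. In that event the seller receives $1+s\ge B+s$. Since $z_F(1+s)=1/s-\delta$, the expected revenue is at least
\[
B+\frac{(1-1/m)^2}L\int_m^{e^m}y(s)\,ds\ \ge\ (1-\sqrt\epsilon)^2+\Big(1-\frac1m\Big)^2\,\frac{L-1-m\epsilon}L=2-o(1).\qedhere
\]
\end{proof}

\subsection{Fixed Reserve}
The randomness in Theorem~\ref{thm:two} is necessary when the error is large.

\begin{theorem}\label{thm:fixed}
Fix $m\ge1$ and let $F$ be uniform on $[0,1]$. As $\epsilon\uparrow1/2$, the guarantee of the best fixed reserve is a vanishing fraction of the robust optimum.
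\end{theorem}
\begin{proof}
Write $\epsilon=1/2-\eta$ with $\eta<1/4$. For $v\sim F$, let $G_1$ be the law of $\min\{v,2\eta\}$ and $G_2$ the law of $v\cdot\one\{v>1-2\eta\}$. Both are dominated by $F$ and have mean $2\eta-2\eta^2\ge\eta$, so both lie in the ball. A reserve above $2\eta$ earns nothing on $G_1$. Any other reserve earns at most $4m\eta^2+2m^2\eta^2$ on $G_2$. On the other hand, \eqref{eq:T} gives
\[
m\eta=\int_0^m\min\{v_F(z),T(1+1/z)\}\,dz\le T^{2/3}\int_0^m(1+1/z)^{2/3}\,dz .
\]
The last integral is finite. So the robust optimum is at least $T=\Omega(\eta^{3/2})$.
\end{proof}

\section{Multiple Item Case}\label{sec:multi}
We first describe the mechanisms. Let $c_{ij}=\max_{l\ne i}v_{lj}$ be the highest bid competing with buyer $i$ on item $j$, where an empty maximum is $0$. Let $c_i=(c_{ij})_j$. The \emph{leader} on an item is its highest bidder, with ties broken by index. We call the following mechanisms \emph{simple}.
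\begin{itemize}
\item A \emph{separate sale} has prices $r_{ij}(v_{-i})\ge c_{ij}$. The leader $i$ on item $j$ buys it at price $r_{ij}$ if $v_{ij}\ge r_{ij}$.
\item An \emph{entry fee auction} has fees $\phi_i(v_{-i})\ge0$. If $\sum_j(v_{ij}-c_{ij})^+\ge\phi_i$, then buyer $i$ pays $\phi_i$ and buys each item $j$ that he leads at price $c_{ij}$. Otherwise he gets nothing and pays nothing.
\item For $m\ge2$, the \emph{sample fee auction} $\cM_{\rm fee}$ sets buyer $m$ aside and runs an entry fee auction among the others. With $c'_{ij}=\max_{l\ne i,m}v_{lj}$, the fee of buyer $i$ is $\sum_j(v_{mj}-c'_{ij})^+$. This auction has no parameters.
\end{itemize}
In each case a buyer receives a best entry from a menu that the other bids determine, so these mechanisms are IC and IR. With one buyer, the first two are item pricing and grand bundle pricing.

\begin{theorem}\label{thm:any}
Let $V\subset[0,\infty)$ be finite.
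\begin{enumerate}
\item Let $m\ge2$, let $\cG$ be any nonempty set of product distributions on $V^k$, and let $\cP=\{G^m:G\in\cG\}$. Some lottery over simple mechanisms guarantees $\Rob(\cP)/16$.
\item Let $m\ge1$, let $\cG_1,\dots,\cG_m$ be any nonempty sets of product distributions on $V^k$, and let $\cP=\{G_1\times\dots\times G_m:G_i\in\cG_i\}$. Some lottery over simple mechanisms guarantees $\Rob(\cP)/26$. For $m=1$ it guarantees $\Rob(\cP)/18$.
\end{enumerate}
\end{theorem}

We need three lemmas. The first is the minimax theorem of \citet{fan}, applied to the compact set of distributions on $\bS$ and the set of finitely supported distributions on $\cP$.

\begin{lemma}\label{lem:minimax}
Let $\bS$ be a compact metric space of mechanisms, such that $\cM\mapsto\Rev(\cM,P)$ is bounded and upper semicontinuous for each $P\in\cP$. Among lotteries over $\bS$, one has the largest guarantee. For every number $S$ above this guarantee, there is a finitely supported distribution $\rho$ on $\cP$ with $\E_{P\sim\rho}\Rev(\cM,P)\le S$ for all $\cM\in\bS$.
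\end{lemma}

For $u\in\R_+^k$, let $\NF(u)=\sum_ju_j-\max_ju_j$ be the sum of the non-favorite coordinates. It is non-decreasing in every coordinate. The second lemma bounds the payment of one buyer, and it does not assume independence.

\begin{lemma}\label{lem:fav}
Let $(x,p)$ be an IC and IR mechanism for one buyer, on $V^k$ or on $\R_+^k$. Let $v$ be any random type, $c\in\R_+^k$ a fixed vector, and $\lambda>1$. Then
\[
\E\,p(v)\le\lambda\sum_j\sup_{r>c_j}r\Pr(v_j\ge r)+\frac\lambda{\lambda-1}\,\E\Big[\NF\big((v-c)^+\big)+\sum_jx_j(v)\min\{v_j,c_j\}\Big].
\]
\end{lemma}
\begin{proof}
We may assume $p\ge0$. A mechanism on $V^k$ extends to $\R_+^k$: add the empty entry to its menu, and let each new type take a best entry. Let $\mathbf e_j$ be the $j$th unit vector. We claim that every $v$ satisfies
\begin{equation}\label{eq:pointwise}
p(v)\le\sum_jp(\lambda v_j\mathbf e_j)\one\{v_j>c_j\}+\frac\lambda{\lambda-1}\Big(\NF\big((v-c)^+\big)+\sum_jx_j(v)\min\{v_j,c_j\}\Big).
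\end{equation}
If $v\le c$, this follows from IR. Otherwise let $j$ maximize $v_j-c_j$, and let $w=\lambda v_j\mathbf e_j$. The IC constraints between $v$ and $w$ give
\[
x(v)\cdot v-p(v)\ge x_j(w)v_j-p(w),\qquad x_j(w)v_j-\frac{p(w)}\lambda\ge x_j(v)v_j-\frac{p(v)}\lambda .
\]
Adding them, we get $(1-1/\lambda)(p(v)-p(w))\le\sum_{l\ne j}x_l(v)v_l$. Since $x_l(v)v_l\le(v_l-c_l)^++x_l(v)\min\{v_l,c_l\}$, this proves \eqref{eq:pointwise}.

The map $t\mapsto(x_j(\lambda t\mathbf e_j),\,p(\lambda t\mathbf e_j)/\lambda)$ is an IC and IR mechanism for one item, and it charges nothing at $t=0$. On the random value $v_j\one\{v_j>c_j\}$ it earns no more than the best posted price, which earns $\sup_{r>c_j}r\Pr(v_j\ge r)$. Taking expectations in \eqref{eq:pointwise} proves the lemma.
\end{proof}

The third lemma is the only place where the proof of Theorem~\ref{thm:any} uses independence across items.

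\begin{lemma}\label{lem:copies}
Let $u\in\R_+^k$ have independent coordinates with finite means. Let $U=\sum_ju_j$, and let $U'$ be an independent copy of $U$. Then
\[
\E\,\NF(u)\le2\,\E\min\{U,U'\}\le2\big(\E\sqrt U\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $u'$ be an independent copy of $u$, and let $\Delta_j=u_j-u'_j$. These differences are independent and symmetric, so multiplying them by independent uniform signs does not change their joint law. Applying Cauchy--Schwarz to the signs gives
\[
\E|U-U'|\le\E\sqrt{\textstyle\sum_j\Delta_j^2}\le\frac12\,\E\Big[\max_j|\Delta_j|+\sum_j|\Delta_j|\Big]\le\E\max_ju_j+\E U .
\]
Hence $2\,\E\min\{U,U'\}=2\,\E U-\E|U-U'|\ge\E\,\NF(u)$. The second inequality follows from $\min\{U,U'\}\le\sqrt{UU'}$.
\end{proof}

Both parts of Theorem~\ref{thm:any} start in the same way. Since $V$ is finite, it suffices to consider prices in $V\cup\{0,\infty\}$, and fees among the finitely many possible values of the surplus. So we may apply Lemma~\ref{lem:minimax} to a finite set $\bS$ of simple mechanisms. Fix any $S$ above the best guarantee of a lottery over $\bS$, and let $\rho$ be given by the lemma. Let $\pi$ be the law of the bids when $P\sim\rho$ and then $v\sim P$. Let $s_j(v)$ be the second highest bid on item $j$, or $0$ if $m=1$. Every separate sale earns at most $S$ under $\pi$, so
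\begin{equation}\label{eq:sep}
\sum_{i,j}\E_\pi\Big[\sup_{r>c_{ij}}r\Pr\nolimits_\pi(v_{ij}\ge r\mid v_{-i})\Big]\le S,\qquad\sum_j\E_\pi\,s_j(v)\le S .
\end{equation}
It remains to bound $\Rob(\cP)$ by the stated multiple of $S$.

\subsection{Identical Buyers}
When the buyers share a distribution, the sample fee auction pays for the non-favorite items, whatever that distribution is.

\begin{lemma}\label{lem:fee}
If $m\ge2$ buyers are i.i.d.\ from a product distribution $G$ with finite means, then
\[
\E\sum_i\NF\big((v_i-c_i)^+\big)\le8\,\Rev(\cM_{\rm fee},G).
\]
\end{lemma}
\begin{proof}
Fix $i<m$, and condition on all bids except those of $i$ and $m$. The surplus $U=\sum_j(v_{ij}-c'_{ij})^+$ of buyer $i$ and his fee $U'$ are then i.i.d. By Lemma~\ref{lem:copies}, the expected fee collected from him is
\[
\E[U'\one\{U\ge U'\}]\ge\tfrac12\E\min\{U,U'\}\ge\tfrac14\E\,\NF\big((v_i-c'_i)^+\big)\ge\tfrac14\E\,\NF\big((v_i-c_i)^+\big).
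\]
Remove the conditioning, sum over the $m-1\ge m/2$ buyers $i<m$, and use symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(1)]
Run any mechanism on $v\sim\pi$. For each $i$, condition on $v_{-i}$ and apply Lemma~\ref{lem:fav} with $c=c_i$ and $\lambda=4$. Then take expectations and sum over $i$. The posted price terms total at most $S$ by \eqref{eq:sep}. The non-favorite terms total at most $8S$, by Lemma~\ref{lem:fee} averaged over $\rho$. Finally $\sum_ix_{ij}(v)\min\{v_{ij},c_{ij}\}\le s_j(v)$, so the remaining terms total at most $S$. Hence $\Rob(\cP)\le4S+\frac43(8S+S)=16S$.
\end{proof}

\subsection{Non-Identical Buyers}\label{sec:nonid}
Now the other bids may reveal nothing about a buyer's distribution, and a complex mechanism may earn far more than $S$ under $\pi$. So we change the adversary. The new adversary simulates a bid profile in private. For each buyer, it forms a posterior from the simulated bids of the others, and it discards the half of this posterior that is better for the seller.

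\begin{proof}[Proof of Theorem~\ref{thm:any}(2)]
Draw $(G_1,\dots,G_m)\sim\rho$ and then a profile $w\sim G_1\times\dots\times G_m$, so that $w\sim\pi$. In this proof $c_{ij}=\max_{l\ne i}w_{lj}$ is always computed from $w$.

\emph{Halving the posterior.} Fix $i$ and a value of $w_{-i}$ that has positive probability. Let $\rho_i$ be the conditional law of $G_i$ given $w_{-i}$. The conditional law of $w_i$ is then the mixture of $G_i$ under $\rho_i$. For a type $v_i$ let $U(v_i)=\sum_j(v_{ij}-c_{ij})^+$, and let
\[
B_i=\max_{\phi\ge0}\ \phi\Pr(U(w_i)\ge\phi\mid w_{-i}).
\]
The maximizing fees define an entry fee auction, so $\sum_i\E B_i\le S$. For $G\in\cG_i$ put $X(G)=\E_{v_i\sim G}\sqrt{U(v_i)}$. Then
\[
\E_{\rho_i}X=\int_0^\infty\Pr(U(w_i)\ge t^2\mid w_{-i})\,dt\le\int_0^\infty\min\{1,B_i/t^2\}\,dt=2\sqrt{B_i}.
\]
Let $\xi$ be a median of $X$ under $\rho_i$. Splitting an atom if necessary, write $\rho_i=\frac12\rho_i^-+\frac12\rho_i^+$, where $X\le\xi$ under the distribution $\rho_i^-$ and $X\ge\xi$ under the distribution $\rho_i^+$. Then $\xi+\E_{\rho_i^-}X\le4\sqrt{B_i}$, and so
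\begin{equation}\label{eq:half}
\E_{\rho_i^-}X^2\le\xi\cdot\E_{\rho_i^-}X\le4B_i .
\end{equation}

\emph{The new adversary.} Given $w$, draw $G'_i\sim\rho_i^-$ independently for each $i$. Let the true values be $v\sim G'_1\times\dots\times G'_m$. This product belongs to $\cP$, so the guarantee of any mechanism is at most its expected revenue on $v$. The construction has the following property.
\begin{itemize}
\item[$(*)$] The law of $v_i$ given $(w,v_{-i})$ depends only on $w_{-i}$, and it is at most twice the law of $w_i$ given $w_{-i}$.
\end{itemize}
Take any mechanism. For each $i$, condition on $(w,v_{-i})$ and apply Lemma~\ref{lem:fav} with $c=c_i$ and $\lambda=3$. Then take expectations and sum over $i$. By $(*)$ and \eqref{eq:sep}, the posted price terms total at most $2S$. By Lemma~\ref{lem:copies}, applied to each $G'_i$, and by \eqref{eq:half}, the non-favorite terms total at most $8\sum_i\E B_i\le8S$.

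The remaining terms total at most $\sum_j\E\max_i\min\{v_{ij},c_{ij}\}$. Fix $j$ and $t\ge0$, and let $N$ be the number of buyers $l$ with $w_{lj}>t$. Suppose that $\min\{v_{ij},c_{ij}\}>t$ and $N\le1$. Then $v_{ij}>t$, and exactly one $l\ne i$ has $w_{lj}>t$. By $(*)$, these two events occur together with probability at most $2\Pr(w_{ij}>t,\ N=2)$. A union bound over $i$ gives
\[
\Pr\big(\max_i\min\{v_{ij},c_{ij}\}>t\big)\le\Pr(N\ge2)+4\Pr(N=2)\le5\Pr(s_j(w)>t).
\]
Integrating over $t$ and using \eqref{eq:sep}, we see that the remaining terms total at most $5S$. Therefore
\[
\Rob(\cP)\le3\cdot2S+\tfrac32(8S+5S)\le26S .
\]
When $m=1$ we have $c_1=0$. The remaining terms then vanish, and the bound is $18S$.
\end{proof}

\paragraph{Remark.} Some condition on how the buyers' distributions vary together is needed. For every $C$, \citet[Theorem A]{hn19} give a correlated distribution $D$ on two items whose optimal revenue $R$ exceeds $C$ times that of every deterministic mechanism. We may take $D$ bounded. After rounding values down to a fine grid, $R$ still exceeds $C$ times the revenue of item pricing and of bundle pricing, by continuity \citep[Theorem A]{hn25}. Give each of $m$ buyers two items that only he values. Let $\cP$ consist of the point masses on those profiles of types in the support of $D$ where the optimal menu for $D$, offered to everyone, collects at least $mR/2$. Point masses are product distributions, and $\Rob(\cP)\ge mR/2$. For large $m$, a profile drawn from $D^m$ qualifies with probability at least $1/2$. Every simple mechanism earns at most $mR/C$ on $D^m$, and hence at most $2mR/C$ given that the profile qualifies. So no constant factor holds for general sets of joint product distributions.

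\subsection{Earth Mover's Distance}\label{sec:emd}
We return to the model of \citet{lly}, now with $k$ items and without the assumption that $V$ is finite. Here the reserves can be drawn in advance, and the benchmark can be a seller who is told the worst distribution.

\begin{theorem}\label{thm:emd}
Let $m\ge2$ and $\epsilon\ge0$, and let $F_1,\dots,F_k$ be distributions on $[0,H]$. Let the buyers be i.i.d.\ from a member of
\[
\cG=\Big\{G_1\times\dots\times G_k:\ \sum_j\EMD(F_j,G_j)\le\epsilon\Big\}.
\]
Some lottery over $\cM_{\rm fee}$ and separate second price auctions with reserves $(r_1,\dots,r_k)\in[0,H]^k$ guarantees $\frac1{48}\inf_{G\in\cG}\OPT(G)$, and hence $1/48$ of the robust optimum.
\end{theorem}
\begin{proof}
By \eqref{eq:spa}, revenue is upper semicontinuous in the reserves. So Lemma~\ref{lem:minimax} applies to this class. Take $S$ and $\rho$ from that lemma, and let $\pi$ be the resulting law of the bids. We construct $G^*\in\cG$ with $\OPT(G^*)\le48S$. As in Section~\ref{sec:single}, we cut each demand curve at $z=2$. We then average the two pieces in different directions.

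\emph{The construction.} Let $d_j=\E_\rho\,v_{G_j}(2)$ if $m\ge3$, and $d_j=0$ if $m=2$. Let
\[
y_j(t)=\E_\rho\min\{z_{G_j}(t),z_{F_j}(t),2\},\qquad
z_{G^*_j}(t)=\begin{cases}z_{F_j}(t)&t<d_j,\\ y_j(t)&t\ge d_j.\end{cases}
\]
The last function is non-increasing and right-continuous, and it lies between $y_j$ and $z_{F_j}$. So it defines a distribution $G^*_j$ with $K_{G^*_j}\subseteq K_{F_j}$. The part of $K_{F_j}\setminus K_{G^*_j}$ with $z\le2$ has area at most $\int(\min\{z_{F_j},2\}-y_j)\,dt$. By Jensen's inequality, the part with $z>2$ has area at most
\[
\int_2^m(v_{F_j}(z)-d_j)^+dz\le\E_\rho\int_2^m(v_{F_j}(z)-v_{G_j}(z))^+dz .
\]
These two bounds add up to $\E_\rho\,\mathrm{area}(K_{F_j}\setminus K_{G_j})$. Hence $\EMD(F_j,G^*_j)\le\E_\rho\EMD(F_j,G_j)$, and $G^*=G^*_1\times\dots\times G^*_k$ lies in $\cG$.

\emph{Three estimates.} Let $\kappa=7/3$. Since $\kappa>2/(1-e^{-2})$, we have $\min\{z,2\}\le\kappa\,a(z)$ for all $z\in[0,m]$. Every vector of reserves earns at most $S$ under $\pi$. So \eqref{eq:spa} gives
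\begin{equation}\label{eq:two}
\sum_j\sup_{t\ge0}t\,y_j(t)\le\kappa S,\qquad\sum_jd_j\le2S,
\end{equation}
where the second bound uses zero reserves and Lemma~\ref{lem:bin}(3). Let $Y=\sum_jy_j$ and $\tau=S/m$. Every bid profile satisfies
\[
\sum_j\min\{\max_iv_{ij},\tau\}\le\sum_js_j(v)+\sum_{i,j}\min\{(v_{ij}-c_{ij})^+,\tau\}\le\sum_js_j(v)+\sum_i\NF\big((v_i-c_i)^+\big)+m\tau .
\]
By Lemma~\ref{lem:fee}, the right side has mean at most $S+8S+S$ under $\pi$. The left side has mean $\sum_j\int_0^\tau\E_\rho\,a(z_{G_j}(t))\,dt$. Therefore $\int_0^\tau Y(t)\,dt\le10\kappa S$.

\emph{The revenue on $G^*$.} Draw one type $v\sim G^*$, and let $N_t$ be the number of items $j$ with $v_j-d_j>t$. Then $\NF((v-d)^+)=\int_0^\infty(N_t-1)^+dt$ and $\E N_t\le Y(t)/m$. By independence, $\E(N_t-1)^+\le\E\binom{N_t}2\le Y(t)^2/(2m^2)$. Also $Y(t)\le\kappa S/t$ by \eqref{eq:two}. Hence
\[
m\,\E\,\NF\big((v-d)^+\big)\le\int_0^\tau Y(t)\,dt+\int_\tau^\infty\frac{\kappa^2S^2}{2mt^2}\,dt\le\Big(10\kappa+\frac{\kappa^2}2\Big)S\le27S .
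\]
Take any Bayesian mechanism for $G^*$. Apply Lemma~\ref{lem:fav} to the interim rule of each buyer, with $c=d$ and $\lambda=4$, and sum over the buyers. The posted price terms total at most $\sum_j\sup_tt\,y_j(t)$. Each item is sold at most once, so the last terms total at most $\sum_jd_j$. By \eqref{eq:two},
\[
\OPT(G^*)\le4\kappa S+\tfrac43(27S+2S)=48S.\qedhere
\]
\end{proof}

\section{Conclusion and Future Direction}
For one item and i.i.d.\ buyers in an earth mover's ball, the worst-case loss of a common random reserve is exactly a factor of two, whether or not the estimate is regular. For additive buyers with independent values from a finite set, simple auctions stay within a constant factor of the robust optimum for every candidate set of the two forms in Theorem~\ref{thm:any}.

Several questions remain. We have not identified the exactly optimal mechanism for several buyers, or the tight ratio of a random reserve for a given $m$. We do not claim that the constants of Section~\ref{sec:multi} are tight, and it would be useful to compute the lottery of Theorem~\ref{thm:emd} in polynomial time. Finally, we do not know whether Theorem~\ref{thm:any} has an analogue for several subadditive buyers.

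\end{document}
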